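# The price of a single network call: Smooth, distribution-agnostic flow map losses need $d$ Jacobian products

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time consistency training and MeanFlow call the network once per sample and take one Jacobian-vector product, but they rely on a stopped gradient. The self-distillation objectives of Boffi, Albergo and Vanden-Eijnden are true losses, and they pay for this with at least one more call. We determine what it costs to remove the extra call.

We consider all per-sample losses that evaluate the model once, at the linear interpolant, and then take at most $k$ adaptive, randomized products with its input Jacobian. The mean of the loss is assumed to be smooth with polynomial growth. In dimension $d\ge2$, such a loss can have the flow map as a strict local minimizer for all independent couplings of nearly Gaussian densities if and only if $k\ge d$. The same threshold holds for nearly independent couplings of exactly Gaussian densities. The second call therefore reduces the number of products from $d$ to one.

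We deduce that regular one-call stopgradient updates with fewer than $d$ products are not gradients of any objective with this property. A construction with second derivatives shows that the restriction to first derivatives is needed. Losses tailored both to one base density and to the independent coupling are not covered.

## 1 Introduction

A flow-based generative model produces samples by solving a differential equation. Its *flow map* is the solution operator of that equation, and a learned flow map can generate in one step. This idea underlies consistency models (Song et al., 2023), flow map matching (Boffi et al., 2024) and MeanFlow (Geng et al., 2025).

Boffi et al. (2025) gave three losses whose unique minimizer is the flow map and which need no pre-trained teacher. Their Lagrangian and Eulerian self-distillation losses (LSD and ESD) use two network calls and one Jacobian-vector product per sample. Their progressive loss (PSD) uses three calls. Like flow matching, all three use the same formula for every base, target and coupling.

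MeanFlow is cheaper, since it uses one call and one product. However, its loss has the wrong minimizer once the stopgradient is removed, and its update is not a gradient (Boffi et al., 2024; Goldstein et al., 2026; Shen et al., 2026). These facts concern particular formulas. They leave open whether a correction term, a different metric, or a few random probes could give a true loss with one call. We show that they cannot.

> *A smooth per-sample loss that sees the model and its first derivatives only at the interpolant, and is correct across bases and targets, needs as many Jacobian products as there are dimensions.*

For CIFAR-10 this is 3072 products, enough to form the whole Jacobian. Our contributions are:

1. **A sharp lower bound.** For $d\ge2$ and the objectives of Definition 2.1, exactly $d$ products are necessary and sufficient. With fewer, an objective that is locally minimized by all the flow maps in our test families is flat to infinite order at each of them.
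2. **No hidden potential.** The bound extends to regular one-call stopgradient updates. Below the threshold, none is the gradient of a correct objective, even an intractable one.
3. **The boundary of the result.** Two derivative-free calls do not suffice for a penalty that vanishes on all flow maps. One call does suffice if two *second-order* derivative passes are allowed, although we give no variance guarantee for that estimator.

## 2 Theoretical framework

### 2.1 Interpolants and flow maps

**Interpolants.** Let $d\ge2$ and $(x_0,x_1)\sim\rho$. We use the linear interpolant $I_t=(1-t)x_0+tx_1$, whose velocity is $u=x_1-x_0$ (Albergo and Vanden-Eijnden, 2023; Lipman et al., 2023; Liu et al., 2023). Write $\rho_t$ for the density of $I_t$ and $b_t(x)=\mathbb E[u\mid I_t=x]$ for the drift. The flow map $X=X^\rho$ of $\dot x_t=b_t(x_t)$ is characterized by the Eulerian equation

$$\partial_sX_{s,t}+\nabla X_{s,t}\,b_s=0,\qquad X_{t,t}(x)=x. \tag{1}$$

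**Test families.** A lower bound is stronger when the loss is required to work on fewer couplings. Let $\gamma$ be the standard Gaussian density and fix any $\varepsilon\in(0,1)$. Throughout, $\mathcal P$ is either one of

$$\mathcal P_{\rm ind}=\{(\gamma+\nu_0)\otimes(\gamma+\nu_1):\ \nu_i\in C_c^\infty(\mathbb R^d),\ |\nu_i|<\varepsilon\gamma\},$$

$$\mathcal P_{\rm marg}=\{\gamma\otimes\gamma+\nu:\ \nu\in C_c^\infty(\mathbb R^{2d}),\ |\nu|<\varepsilon\,\gamma\otimes\gamma,\ \nu\text{ has zero marginals}\}.$$

We omit normalizing constants, which affect neither the flow nor the minimizers. Every such coupling has a smooth, globally Lipschitz drift (Appendix A.1).

### 2.2 One-call objectives

A model is a smooth map $\hat X_{s,t}(x)=x+(t-s)\hat v_{s,t}(x)$. Write $q=(s,t,x)$ and $\Omega=\{0<s<t<1\}\times\mathbb R^d$. We collect the value and first derivatives at $q$ in the *1-jet*

$$\zeta=j^1\hat X(q)=(y,c,e,A)=(\hat X,\ \partial_s\hat X,\ \partial_t\hat X,\ \nabla\hat X).$$

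A *pass* is the product of $D\hat X=(c,e,A)$, or of its transpose, with one vector. Given $y$, passes through $\hat X$ and through $\hat v$ are equivalent. Differentiation with respect to the network parameters is not counted.

**Definition 2.1 (One-call objective).** A *one-call objective with $k$ passes* is given by a randomized procedure that does not depend on $\rho$. It receives times $(s,t)$ drawn from a fixed density, one pair $(x_0,x_1)\sim\rho$, and the value $\hat X_{s,t}(I_s)$. It makes at most $k$ adaptively chosen passes at that input and returns a real number.

Let $f(q,u;\zeta)$ be the mean output, multiplied by the time density. The objective is

$$\mathcal L_\rho(\hat X)=\int_0^1\!\!\int_0^t\mathbb E\big[f\big(s,t,I_s,u;\,j^1\hat X(s,t,I_s)\big)\big]\,ds\,dt+\mathcal L^\partial_\rho(\hat X). \tag{2}$$

Here $\mathcal L^\partial_\rho$ is any term that involves the model only on the boundary of the time triangle. An example is the flow matching loss $\mathcal L_b=\int_0^1\mathbb E|\hat v_{t,t}(I_t)-u|^2dt$.

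We assume the following regularity on $\{\det A>0\}$:

- $f$ is smooth.
- $f$ and each of its derivatives grow at most polynomially in $u$, locally uniformly in $(q,\zeta)$.
- The mean absolute output is locally bounded in $\zeta$.

The output may have either sign and may depend on $(x_0,x_1)$ in any way. Only its mean must be smooth. The class includes random probes, control variates, pseudo-Huber metrics and truncated Neumann series.

For $h\in C_c^\infty(\Omega;\mathbb R^d)$ and small $\lambda$, put

$$\Delta_\rho(\lambda h)=\mathcal L_\rho(X^\rho+\lambda h)-\mathcal L_\rho(X^\rho).$$

The difference is taken under the integral, so it is finite and $\mathcal L^\partial_\rho$ cancels.

**Definition 2.2 (Correctness).** An objective is *correct on $\mathcal P$* if, for every $\rho\in\mathcal P$ and every nonzero $h\in C_c^\infty(\Omega;\mathbb R^d)$, we have $\Delta_\rho(\lambda h)>0$ for all sufficiently small $\lambda\ne0$.

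This is weaker than being the unique global minimizer, which is the property established for LSD, ESD and PSD by Boffi et al. (2025, Section 2.3).

### 2.3 The lower bound

**Theorem 2.3 (Pass complexity).** *Let $d\ge2$, and let $\mathcal P$ be $\mathcal P_{\rm ind}$ or $\mathcal P_{\rm marg}$. A one-call objective with $k$ passes that is correct on $\mathcal P$ exists if and only if $k\ge d$.*

*More precisely, let $k\le d-1$. Suppose that for every $\rho\in\mathcal P$ and every $h$ we have $\Delta_\rho(\lambda h)\ge0$ for small $\lambda$. Then:*

1. *There are $\rho\in\mathcal P$ and a nonempty open set $V\subset\Omega$ such that $\Delta_\rho(\lambda h)=0$ for every $h\in C_c^\infty(V;\mathbb R^d)$ and all small $\lambda$.*
2. *For every $\rho\in\mathcal P$, every $h$ and every $m$, we have $\Delta_\rho(\lambda h)=O(|\lambda|^m)$.*

Below the threshold, then, an objective either prefers a wrong map to some flow map, or fails to notice some errors at all. The statement and proof also hold for one-time consistency models $\hat X_{s,T}$ with a fixed $T<1$, after deleting the variables $t$ and $e$.

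The proof is organized around three quantities:

$$\beta=-A^{-1}c,\qquad w=u-\beta,\qquad r=c+Au=Aw. \tag{3}$$

By (1), $\beta$ is the velocity implied by the model. The vector $r$ is the MeanFlow residual, which costs one pass.

We show that minimality forces the Hessian of $f$ in $r$, at $r=0$, to equal $A^{-\top}SA^{-1}$ with $S\succeq0$ locally independent of $A$. Fewer than $d$ passes cannot tell a random rotation from a random orthogonal matrix of determinant $-1$. This Hessian can, unless $S=0$. Finally, if $S=0$, the first variation of the objective vanishes identically on an open set of jets. The details are in Appendix A.

### 2.4 Stopgradient updates

A *one-call update* uses $k_1$ passes, as in Definition 2.1, to compute vectors $a_0,\dots,a_{k_2}$ and $v_1,\dots,v_{k_2}$. It freezes them and backpropagates through

$$a_0\cdot\hat X+\sum_{i=1}^{k_2}a_i\cdot D\hat X\,v_i .$$

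Its mean is the linear form

$$\mathcal G_\rho(\hat X)[h]=\mathbb E\Big[a_0\cdot h+\sum_ia_i\cdot Dh\,v_i\Big].$$

We call the update *regular* if two conditions hold for all $A$, including singular ones. The means of $a_0$ and $\sum_ia_iv_i^\top$, multiplied by the time density, have the smoothness and growth required of $f$. The mean of $|a_0|+\sum_i|a_i||v_i|$ is locally bounded in $\zeta$. MeanFlow has $k_1=1$ and $k_2=0$.

**Corollary 2.4 (No hidden potential).** *Let $d\ge2$, and consider a regular one-call update with $k_1+k_2\le d-1$. There is no family of functionals $(\mathcal J_\rho)_{\rho\in\mathcal P}$ on smooth models that is correct on $\mathcal P$ and has first variation $\mathcal G_\rho$.*

The functionals may depend on $\rho$ in any way and need not be computable from samples.

## 3 Algorithmic aspects

The table compares one-call objectives with those that make more calls.

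| Calls per sample | Passes that suffice | Are fewer possible? |
|---|---|---|
| 1 | $d$ (Proposition 3.1) | Not under Definition 2.1 (Theorem 2.3) |
| 2 | 1 (LSD, ESD) | Not for residual penalties (Proposition 3.2) |
| 3 | 0 (PSD) | — |

**Attaining the bound.** Regressing the implied velocity onto $u$ gives an Eulerian counterpart of the flow map matching loss of Boffi et al. (2024).

**Proposition 3.1 (Implied-velocity loss).** *The objective with $f=|u-\beta|^2$ is correct on $\mathcal P$. It can be evaluated exactly with $d$ reverse-mode passes, or without bias with $d$ forward-mode passes.*

**A near miss.** Theorem 2.3 does not follow from the difficulty of solving the linear system for $\beta$. The kernel $\kappa(a)=(1+\frac d2-\frac12|a|^2)\gamma(a)$ has mass one and vanishing first and second moments. Substituting $a=c+An$ gives

$$\int|u-n|^2\,\kappa(c+An)\,dn=\frac{|u-\beta|^2}{\det A}. \tag{4}$$

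The left side has an unbiased estimator that uses *one* pass. This change of variables is the one behind the determinant identity of Sohl-Dickstein (2020).

For fixed $A$, the conditional mean of (4) is minimized at $\beta=b$. But the factor $1/\det A$ also multiplies the conditional variance of $u$, so the model gains by changing its Jacobian. Theorem 2.3 implies that no added term repairs this within a budget of $d-1$ passes.

**Two calls without derivatives.** A *residual penalty* is a procedure that returns zero, for every sample and random seed, whenever the model is the flow map of a smooth, spatially Lipschitz field. The distillation terms of LSD, ESD and PSD are of this kind.

**Proposition 3.2 (Two plain calls).** *Let $d\ge2$. A residual penalty that reads at most two adaptively chosen values of $\hat v$, and no derivatives, vanishes on every model whose maps $\hat X_{s,t}$ are injective. Its sum with $\mathcal L_b$ is therefore not correct.*

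**Second derivatives.** The flow map has a further characterization: $\beta_{s,t}(x)$ does not depend on $t$, and equals $b_s(x)$ at $t=s$. The residual $\partial_t\beta$ contains no data noise, so a factor $1/\det A$ does no harm.

Draw $n\sim\gamma$. One nested forward-mode pass gives $a=\partial_s\hat X+\nabla\hat X\,n$ and $\partial_ta$. Put $Y=\partial_ta\;\gamma(a)/\gamma(n)$.

**Proposition 3.3 (A second-order one-call loss).** *Let $Y_1,Y_2$ be independent copies of $Y$ at the same input, where $\det A>0$. Then*

$$\mathbb E[Y_1\cdot Y_2]=\frac{|A\,\partial_t\beta|^2}{(\det A)^2}.$$

*Average this quantity over $(s,t,I_s)$ with uniform times and add $\mathcal L_b$. For every $\rho\in\mathcal P$, the flow map is the unique minimizer among models with $\det\nabla\hat X>0$.*

This estimator uses importance weights, and its variance can be infinite. It serves to show that Theorem 2.3 cannot be extended to second-order passes without further assumptions.

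## 4 Related work

**Flow map objectives.** Boffi et al. (2024, Section 3.6) showed that replacing $b$ by $u$ in the squared Eulerian residual changes the minimizer. Issenhuth et al. (2024) studied the corresponding gap between consistency training and distillation. Goldstein et al. (2026) observed that existing losses tend to need inverses or nested calls, and proposed a nongradient update.

Shen et al. (2026) proved that MeanFlow and several related updates are not gradients. They and Nath et al. (2026) showed that idealized versions nevertheless converge. These works are the closest to ours, and each negative result in them concerns a specified loss or update. Theorem 2.3 and Corollary 2.4 cover whole classes, and the theorem gives the exact threshold.

**Elicitation.** Losses minimized by a conditional mean are essentially Bregman divergences (Savage, 1971; Banerjee et al., 2005). Holderrieth et al. (2025) give a version for generator matching. Differentiating the optimality condition with respect to the data distribution is Osband's principle (Osband, 1985; Fissler and Ziegel, 2016), and we borrow that idea.

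Here the optimality condition is a differential equation, the flow map depends nonlocally on the data, and independent couplings do not form a convex set. The underlying obstruction resembles double sampling in reinforcement learning (Baird, 1995).

**Matrix-vector complexity.** Lower bounds for adaptive products commonly use the fact that a rotation-invariant matrix remains invariant on the unqueried subspace (Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026). We use the same conditioning step in Lemma A.5. Those works concern approximating a solution, whereas we need to rule out an exact identity in expectation.

## 5 Conclusion

Within the class of Definition 2.1, and in dimension $d\ge2$, a loss that works across bases or across couplings needs $d$ passes if it makes one call. Self-distillation makes a second call and needs one pass.

The result concerns exact minimizers and worst-case pass counts. It does not exclude approximate losses, or an unbounded random number of passes with small mean. It does not cover nonsmooth mean losses, calls away from the interpolant, or losses that combine several data pairs.

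The main case left open is a loss that exploits exact independence and an exactly Gaussian base together. Such flows satisfy extra identities, including symmetry of $\nabla b$, and our proof does not apply to that family.

## Appendix A Proofs

### A.1 Preliminaries

For a smooth function $\mu$ on $\mathbb R^{2d}$, put $p^\mu(s,x,u)=\mu(x-su,\,x+(1-s)u)$. Then

$$\partial_sp^\mu+u\cdot\nabla_xp^\mu=0. \tag{5}$$

At a fixed $s$, every test function of $(x,u)$ equals $p^\nu(s,\cdot,\cdot)$ for some $\nu\in C_c^\infty(\mathbb R^{2d})$. For a coupling $\rho$, the function $p=p^\rho$ is the joint density of $(I_s,u)$. Hence $\rho_s=\int p\,du$ and $\rho_sb_s=\int up\,du$.

Under $\gamma\otimes\gamma$, the law of $u$ given $I_s=x$ is Gaussian, with mean linear in $x$ and covariance $(s^2+(1-s)^2)^{-1}I$. Every coupling used below tilts this law by a function that is bounded away from zero and bounded together with all its derivatives. Its drift is therefore a linear map plus a smooth function with bounded spatial derivatives. In particular, its flow map is smooth and $\det\nabla X>0$.

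Fix $\rho\in\mathcal P$ and $q=(s,t,x)\in\Omega$. Write $\delta_\nu$ for the derivative at $\rho$ in a direction $\nu\in C_c^\infty(\mathbb R^{2d})$, which may point out of $\mathcal P$. With $z_\sigma=X_{s,\sigma}(x)$, variation of constants gives

$$\delta_\nu b_\sigma=\frac1{\rho_\sigma}\int(u-b_\sigma)p^\nu\,du,\qquad \delta_\nu X_{s,t}(x)=\int_s^t\nabla X_{\sigma,t}(z_\sigma)\,\delta_\nu b_\sigma(z_\sigma)\,d\sigma. \tag{6}$$

Let $\mathcal D=\partial_s+b_s(x)\cdot\nabla$. At the flow map we have $\beta=b$, so differentiating (1) gives

$$\mathcal D\,\delta_\nu X=-R^\nu,\qquad R^\nu=\frac1{\rho_s}\int r\,p^\nu\,du. \tag{7}$$

We write $j^2$ for the collection of all derivatives of order at most two.

### A.2 Identities satisfied by all flow maps

We first show that the flow map near $q$ can be varied freely without changing the samples that pass near $(s,x)$.

**Lemma A.1 (Remote perturbations).** *Let $\nu$ range over the test functions for which $p^\nu(\cdot,\cdot,u)$ vanishes on a neighborhood of $(s,x)$ that is independent of $u$. Then the 2-jet at $(t,x)$ of $(t',x')\mapsto\delta_\nu X_{s,t'}(x')$ takes every value.*

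*Proof.* Let $y=X_{s,t}(x)$ and $A=\nabla X_{s,t}(x)$. For $|\xi|\le1$ and $0<\ell\le1$, the trajectories $z_\sigma=X_{s,\sigma}(x+\ell A^{-1}\xi)$ have speed at most some constant $B$. They satisfy $z_t=y+\ell\xi+O(\ell^2)$.

Take $\Theta\in C_c^\infty(\mathbb R^d)$ and $\chi\in C_c^\infty(\{|u|>B+1\})$. Write $v=u-b_t(y)$ and define $\nu$ by

$$p^\nu(\sigma,z,u)=-\chi(u)\;v\cdot(\nabla\Theta)\Big(\frac{z-y-(\sigma-t)u}{\ell}\Big).$$

This function solves (5), so it does come from a test function. On the support of $\chi$,

$$|z_\sigma-y-(\sigma-t)u|\ge|\sigma-t|-C\ell .$$

Thus $p^\nu$ vanishes near $(s,x)$ for small $\ell$, and only times $|\sigma-t|\le C'\ell$ contribute to (6).

Substitute $\sigma=t+\ell\theta$. The argument of $\nabla\Theta$ extends smoothly to $\ell=0$, where it equals $\xi-\theta v$. Moreover, $-v\cdot\nabla\Theta(\xi-\theta v)=\partial_\theta[\Theta(\xi-\theta v)]$. As $\ell\to0$ we obtain

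$$\ell^{-1}\,\delta_\nu X_{s,t+\ell\tau}(x+\ell A^{-1}\xi)\ \longrightarrow\ \frac1{\rho_t(y)}\int v\,\Theta(\xi-\tau v)\,\chi(u)\,du$$

in $C^2$ near $(\tau,\xi)=0$.

Consider the linear span of the 2-jets of these limits. It is finite-dimensional, hence closed. Letting $\chi$ approach a point mass and taking $\Theta$ polynomial near zero shows that it contains

$$v\,(n\cdot\xi-\tau\,n\cdot v)^m,\qquad m=0,1,2,$$

for all $n$ and all large $v$. The expression is polynomial in $v$, so the span contains it for all $v$.

For $n\ne0$ and $\omega\ne0$, the set $\{v:n\cdot v=\omega\}$ spans $\mathbb R^d$. The span therefore contains $a\,(n\cdot\xi-\omega\tau)^m$ for every $a\in\mathbb R^d$. These maps span all polynomial maps of degree at most two.

Choose finitely many limits whose jets form a basis. The rescaled jets still form a basis for small $\ell$, and rescaling acts invertibly on jets. Since $\delta_\nu X$ is linear in $\nu$, the lemma follows. ∎

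Next, consider a smooth scalar function of a 2-jet $T$ at $q$ and a coupling $\mu$, of one of two types:

$$\text{(a)}\quad\Phi(T,\mu)=\psi(T),$$

$$\text{(b)}\quad\Phi(T,\mu)=\int\big(\phi_0(T,u)\,p^\mu(s,x,u)+\phi_1(T,u)\cdot\nabla_xp^\mu(s,x,u)\big)\,du.$$

The $\phi_i$ are smooth, and they and their derivatives grow at most polynomially in $u$. Put $\Gamma(\mu)=\Phi(j^2X^\mu(q),\mu)$.

A *slice* through $\rho$ is a finite-dimensional subfamily of $\mathcal P$. It is obtained by adding small linear combinations of finitely many test functions to $\nu_0$ and $\nu_1$, or of zero-marginal test functions to $\nu$. We call $\Phi$ an *identity at $\rho$* if $\Gamma$ vanishes near $\rho$ on every slice.

**Lemma A.2 (Leaving the family).** *If $\Phi$ is an identity at $\rho$, then $\delta_\nu\Gamma=0$ for every $\nu\in C_c^\infty(\mathbb R^{2d})$.*

*Proof.* By (6), the map $\Gamma':\nu\mapsto\delta_\nu\Gamma$ is a distribution supported on the set of lines that meet the trajectory,

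$$\Sigma=\{(x_0,x_1):\ (1-\sigma)x_0+\sigma x_1=X_{s,\sigma}(x)\text{ for some }\sigma\in[s,t]\}.$$

This set is closed and is smoothly parametrized by $(\sigma,u)$. Since $d+1<2d$, it has Lebesgue measure zero.

*The family $\mathcal P_{\rm marg}$.* Here $\Gamma'$ annihilates test functions with zero marginals. Let $\nu$ have marginals $\eta_0,\eta_1$ and mass $m$. For a bump $\chi$ of mass one, the function

$$\nu-\eta_0\otimes\chi-\chi\otimes\eta_1+m\,\chi\otimes\chi$$

has zero marginals. If $\chi$ is centered far enough away, the last three terms have supports disjoint from $\Sigma$, because $0<s<t<1$. Hence $\Gamma'[\nu]=0$.

*The family $\mathcal P_{\rm ind}$.* Write $\rho=\pi_0\otimes\pi_1$, and take test functions $\eta_0,\eta_1$ supported in a fixed ball. Put $\mu_0=\eta_0\otimes\pi_1$ and $\mu_1=\pi_0\otimes\eta_1$. The mixed derivative of $\Gamma((\pi_0+a_0\eta_0)\otimes(\pi_1+a_1\eta_1))=0$ at $a_0=a_1=0$ is

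$$\Gamma'[\eta_0\otimes\eta_1]+\Gamma''[\mu_0,\mu_1]=0. \tag{8}$$

For any smooth $\phi$, a change of variables gives

$$\int\phi(u)\,p^{\mu_0}(\sigma,z,u)\,du=\sigma^{-d}\int\phi\Big(\frac{z-x_0}\sigma\Big)\,\pi_1\Big(x_0+\frac{z-x_0}\sigma\Big)\,\eta_0(x_0)\,dx_0 .$$

Derivatives in $(\sigma,z)$ do not fall on $\eta_0$. Each is therefore bounded by $C\|\eta_0\|_{L^1}$ on compact subsets of $(0,1)\times\mathbb R^d$. The same holds for $\mu_1$, with $1-\sigma$ in place of $\sigma$.

By the chain rule and the variational equations of the flow, $\Gamma''[\mu_0,\mu_1]$ is a bounded bilinear expression in finitely many such derivatives along the trajectory. The functions $\phi$ that occur are $1$, the components of $u$, and the $T$-derivatives of the $\phi_i$. So (8) gives

$$|\Gamma'[\eta_0\otimes\eta_1]|\le C\|\eta_0\|_{L^1}\|\eta_1\|_{L^1}.$$

The convolutions of $\Gamma'$ with product mollifiers are thus locally uniformly bounded, and $\Gamma'\in L^\infty_{\rm loc}$. A function supported on the null set $\Sigma$ is zero. ∎

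Together, the two lemmas show that every identity is, to first order, a consequence of the Eulerian equation.

**Proposition A.3 (Factorization).** *Let $\Phi$ be an identity at $\rho$, let $T=j^2X^\rho(q)$, and regard $L=\partial_T\Phi(T,\rho)$ as a differential operator at $q$. Then $L=K\mathcal D$, where $K$ has order at most one. If $\Phi$ involves only 1-jets, $K$ has order zero. Moreover, for every test function $\nu$,*

$$KR^\nu=0\ \text{ in case (a)},\qquad KR^\nu=\Phi(T,\nu)\ \text{ in case (b)}. \tag{9}$$

*Proof.* Substitute $\partial_s=\mathcal D-b\cdot\nabla$ repeatedly to write $L=K\mathcal D+L'$. Here $K$ has the stated order, and $L'$ has order at most two and contains no $s$-derivatives.

By Lemma A.2, $L\,\delta_\nu X=0$ in case (a), and $L\,\delta_\nu X=-\Phi(T,\nu)$ in case (b). For the perturbations of Lemma A.1 the right side vanishes, and $\mathcal D\,\delta_\nu X=0$ near $q$ by (7). Hence $L'\delta_\nu X=0$ for these perturbations, and Lemma A.1 gives $L'=0$. For general $\nu$, (7) now gives (9). ∎

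**Lemma A.4 (Realized jets).** *Let $\mathcal R=\{(q,j^1X^\rho(q)):q\in\Omega,\ \rho\in\mathcal P\}$. Its interior $U$ is dense in $\mathcal R$.*

*Proof.* Fix $q$ and an open set $\mathcal N$ of 1-jets that contains some $j^1X^\rho(q)$. Consider all $\rho$ with $j^1X^\rho(q)\in\mathcal N$ and all slices through them. Choose a pair that maximizes the rank at $\rho$ of the map $\mu\mapsto j^1X^\mu(q)$.

On this slice, and on every larger one, the rank is constant near $\rho$, by maximality and lower semicontinuity. By the constant rank theorem, the local images are submanifolds of the same dimension. Each contains the image of the chosen slice, so all have the same germ.

Suppose the rank is not full. Then some smooth $\psi$ with $d\psi\ne0$ vanishes on this germ. Any slice through $\rho$ can be enlarged to contain the chosen one, so $\psi$ is an identity at $\rho$.

Proposition A.3 gives $d\psi=K\mathcal D$, with $K$ of order zero and $KR^\nu=0$ for all $\nu$. Since $r=A(u-b)$, the vector $R^\nu(q)$ is arbitrary. Thus $K=0$, a contradiction.

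The rank is therefore full. The map $(q,\mu)\mapsto(q,j^1X^\mu(q))$ is then a submersion at the chosen point, whose image lies in $U\cap(\{q\}\times\mathcal N)$. ∎

### A.3 What fewer than $d$ products cannot see

**Lemma A.5 (Orientation test).** *Let $A_0$ be invertible, let $Q$ be Haar distributed on the orthogonal group, and put $A_\theta=A_0(I-\theta Q)$.*

1. *Let $\phi(A)$ be the mean output of a randomized algorithm that makes at most $d-1$ adaptive products with $A$ or $A^\top$. Assume its mean absolute output is bounded near $A_0$. Then $\mathbb E[\det Q\;\phi(A_\theta)]=0$ for all small $\theta$.*
2. *If $S\succeq0$ and $\mathbb E[\det Q\;A_\theta^{-\top}SA_\theta^{-1}]=0$ for all small $\theta$, then $S=0$.*

*Proof.* For the first claim, fix the random seed. Each product can be simulated by one product with $Q$ or $Q^\top$, and each answer imposes one constraint of the form $Qv=v'$.

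A Haar matrix conditioned on one column, or on one row, is Haar on the complementary subspaces. By induction, given the transcript, $Q$ is uniform among the orthogonal matrices that satisfy the constraints.

There are at most $d-1$ vectors $v$, so some reflection fixes all of them. Multiplying $Q$ on the right by this reflection preserves the conditional law and reverses the determinant. Hence $\mathbb E[\det Q\mid\text{transcript}]=0$, and Fubini's theorem gives the claim.

For the second claim, let $W=(I-\theta Q)^{-1}$. The hypothesis gives $\mathbb E[\det Q\;W^\top SW]=0$. Taking the trace,

$$\operatorname{tr}\big(S\;\mathbb E[\det Q\;WW^\top]\big)=0,\qquad WW^\top=\frac1{1-\theta^2}\sum_{m\in\mathbb Z}\theta^{|m|}Q^m. \tag{10}$$

By conjugation invariance, $\mathbb E[\det Q\;WW^\top]$ is a multiple of the identity. We show that the multiple is nonzero.

A monomial in the entries of $Q$ that misses a row or a column is uncorrelated with $\det Q$, as one sees by changing the sign of that row or column. So $\mathbb E[\det Q\operatorname{tr}Q^m]=0$ for $|m|<d$.

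For permutations $i,j$ of $\{1,\dots,d\}$, permutation invariance and $(\det Q)^2=1$ give

$$\mathbb E\Big[\det Q\prod_{l=1}^dQ_{i(l)j(l)}\Big]=\frac{\operatorname{sgn}(i)\operatorname{sgn}(j)}{d!}.$$

In $\operatorname{tr}Q^d$ there are $d!$ such terms, and in each $j$ is a cyclic shift of $i$. Thus $\mathbb E[\det Q\operatorname{tr}Q^{\pm d}]=(-1)^{d-1}$, and

$$\operatorname{tr}\mathbb E[\det Q\;WW^\top]=2(-1)^{d-1}\theta^d+O(\theta^{d+1}).$$

By (10), $\operatorname{tr}S=0$, and so $S=0$. ∎

### A.4 Proof of Theorem 2.3

Sufficiency is Proposition 3.1, proved in Appendix A.6. For necessity it is enough to prove statements 1 and 2, since statement 1 contradicts correctness. We assume their hypotheses.

Replace the variable $c$ by the residual $r$:

$$g(q,u;y,r,e,A)=f(q,u;y,r-Au,e,A).$$

Subscripts denote partial derivatives, so $g_{rr}=f_{cc}$ and $g_A=f_A-f_cu^\top$. Let $\mathsf E(T,u)$ be the Euler–Lagrange expression of $f$ with $u$ held fixed. Integration by parts and (5) give

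$$\frac d{d\lambda}\Delta_\rho(\lambda h)=\int_\Omega h\cdot\mathcal E_\rho[X+\lambda h]\,dq,\qquad \mathcal E_\rho=\int\big(\mathsf E\,p-g_A\nabla_xp\big)\,du. \tag{11}$$

Minimality gives $\mathcal E_\rho[X^\rho]=0$ for every $\rho\in\mathcal P$. Each component of $\mathcal E$ is therefore an identity of type (b). Its linearization $H$ at $X^\rho$ represents the second variation, so $H$ is formally symmetric and $\int h\cdot Hh\ge0$.

**Step 1: the second variation.** By Proposition A.3, $H=K\mathcal D$. The coefficients of $K$ are smooth in $q$, since they come from the substitution in that proof.

For a covector $n=(n_s,n_t,n_x)$, define the symmetric matrix $P(n)$ by

$$a^\top P(n)a=\int\partial^2_{(c,e,A)}f\,[a\otimes n,\,a\otimes n]\;p\,du .$$

The second-order part of $H$ is $-P(\partial)$. Testing with $h=\chi(q)\cos(\lambda\,n\cdot q)\,a$ and letting $\lambda\to\infty$ gives $P(n)\succeq0$. This is the Legendre–Hadamard condition.

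The factorization shows that the quadratic form $P$ is divisible by $n_s+b\cdot n_x$. A nonnegative quadratic form divisible by a linear form is a multiple of its square. Applying this to each $a^\top P(n)a$ gives

$$P(n)=(n_s+b\cdot n_x)^2\rho_sM$$

for a symmetric matrix $M\succeq0$. Consequently, for some matrix function $N$,

$$K=-\rho_sM\,\mathcal D+N,\qquad \rho_sM=\int g_{rr}\,p\,du. \tag{12}$$

The second equation is the case $n=(1,0,0)$.

**Step 2: the inverse Jacobian is forced.** Choose $\nu$ with $p^\nu(s,x,\cdot)=0$ and $\nabla_xp^\nu(s,x,\cdot)=\varphi$, where $\varphi$ is an arbitrary vector-valued test function of $u$. By (5), $\mathcal Dp^\nu=-w\cdot\varphi$ at $(s,x)$. Equations (9), (11) and (12) give

$$M\int r\,(w\cdot\varphi)\,du=-\int g_A\varphi\,du .$$

Hence, at every point of $\mathcal R$ and for every $u$,

$$g_A=-Mr\,w^\top. \tag{13}$$

Taking $w$ to be each coordinate vector in (13) expresses $MA$ through $g_A$. So $M$ is the restriction to $\mathcal R$ of a smooth function of $(q,\zeta)$, and has no other dependence on $\rho$.

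By (12), each entry of $\int(g_{rr}-M)\,p\,du$ is now an identity of type (b) that involves only 1-jets. By (9), at a fixed point of $\mathcal R$, each entry of $g_{rr}-M$ is a linear function of $r=A(u-\beta)$. In particular,

$$g_{rr}=M\quad\text{when }u=\beta. \tag{14}$$

Fix a point of $U$ with spatial Jacobian $A_0$. Freeze $q,y,e$, and set $u$ equal to the value of $\beta$ at that point. For $(r,A)$ near $(0,A_0)$, the jet with $c=r-Au$ stays in $U$.

Put $G(A)=g_{rr}|_{r=0}$. By (14), $G(A)$ is the value of $M$ at $r=0$. Since $w=A^{-1}r$, the terms of (13) that are quadratic in $r$ give

$$\tfrac12\,\partial_A\big(r^\top G(A)\,r\big)=-G(A)\,r\,(A^{-1}r)^\top .$$

Along a variation $\dot A$ this reads $r^\top\dot Gr=-2r^\top G\dot AA^{-1}r$. Setting $r=Aa$ for a fixed vector $a$ shows that $a^\top A^\top GAa$ has derivative zero. Therefore, near $A_0$,

$$G(A)=A^{-\top}SA^{-1}\quad\text{for a constant matrix }S\succeq0. \tag{15}$$

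**Step 3: counting passes.** Keep $q,u,y,e$ frozen and fix $r$. Then $D\hat X=(r-Au,e,A)$.

A forward pass in the direction $(\tau_s,\tau_t,\xi)$ returns $\tau_sr+\tau_te+A(\xi-\tau_su)$. A reverse pass with the vector $a$ is determined by $A^\top a$. Each pass thus costs one product with $A$ or $A^\top$.

Since $k\le d-1$, the first part of Lemma A.5 gives $\mathbb E[\det Q\;g(r,A_\theta)]=0$ for all small $r$ and $\theta$. Differentiate twice in $r$ at zero and use (15). The second part of the lemma then gives $S=0$.

The point of $U$ was arbitrary. By (13) and (14),

$$M=0\quad\text{and}\quad g_A=0\qquad\text{on }U,\text{ for all }u. \tag{16}$$

**Step 4: the remaining terms vanish.** For $\rho\in\mathcal P$, the set

$$V_\rho=\{q:(q,j^1X^\rho(q))\in U\}$$

is open, and on it $H=N\mathcal D$. Since $H$ is symmetric and nonnegative, $\int\bar h\cdot Hh\ge0$ for complex test functions.

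Take $h=\chi(q)\exp(i\lambda s)\,a$ with real $\chi\in C_c^\infty(V_\rho)$ and $a\in\mathbb C^d$. The integral equals $i\lambda\int\chi^2\,\bar a^\top Na+O(1)$. Letting $\lambda\to\pm\infty$ gives $\bar a^\top Na=0$ for every complex $a$. Hence $N=0$ and $K=0$ on $V_\rho$.

Equations (9), (11) and (16) now give $\int\mathsf E\,p^\nu du=0$ for all $\nu$. That is,

$$\mathsf E(j^2X^\rho(q),u)=0\qquad\text{for all }\rho\in\mathcal P,\ q\in V_\rho,\ u\in\mathbb R^d. \tag{17}$$

Fix $u$. Since $U$ is open, (17) makes each component of $\mathsf E(\cdot,u)$ an identity of type (a). By Proposition A.3, the second-order symbol of its linearization vanishes on the hyperplane $n_s+\beta\cdot n_x=0$.

On the other hand, $g_A=0$ on an open set. Up to sign, that symbol is therefore

$$g_{rr}\,m^2+(g_{re}+g_{er})\,m\,n_t+g_{ee}\,n_t^2,\qquad m=n_s+u\cdot n_x .$$

On the hyperplane, $m=(u-\beta)\cdot n_x$. If $u\ne\beta$, the pair $(m,n_t)$ takes every value there, so the symbol vanishes identically. By continuity it also vanishes for $u=\beta$.

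The expression $\mathsf E$ is affine in the second derivatives of the model, with coefficients given by this symbol. Over $U$ it therefore depends only on the 1-jet. Every point of $U$ is realized by a flow map, so (17) gives $\mathsf E=0$ at every 2-jet lying over $U$.

**Step 5: conclusion.** By (11), (16) and Step 4, we have $\mathcal E_\rho[\hat X](q)=0$ whenever $(q,j^1\hat X(q))\in U$.

Lemma A.4 provides $\rho$ with $V_\rho\ne\emptyset$. For $h\in C_c^\infty(V_\rho;\mathbb R^d)$ and small $\lambda$, the jets of $X^\rho+\lambda h$ over the support of $h$ stay in $U$. Equation (11) gives $\Delta_\rho(\lambda h)=0$, which is statement 1.

The smooth functions $\mathsf E$ and $g_A$ vanish over the open set $U$. All their derivatives therefore vanish over its closure, which contains $\mathcal R$ by Lemma A.4. For any $\rho$ and $h$, (11) then shows that every derivative of $\lambda\mapsto\Delta_\rho(\lambda h)$ vanishes at zero. This is statement 2. ∎

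### A.5 Proof of Corollary 2.4

We use the classical homotopy formula for the inverse problem of the calculus of variations (Olver, 1993, Chapter 5).

Draw $\theta$ uniformly from $[0,1]$ and run the update procedure on the jet $\theta\zeta$. Then return $a_0\cdot y+\sum_ia_i\cdot D\hat X\,v_i$. This uses $k_1+k_2$ passes. By regularity, it defines a one-call objective $\mathcal L_\rho$.

Suppose that $\mathcal G_\rho$ is the first variation of $\mathcal J_\rho$. By equality of mixed partial derivatives, $\partial_\lambda\mathcal G_\rho(Z+\lambda h)[h']|_{\lambda=0}$ is symmetric in the test functions $h,h'$. Since $\mathcal G_\rho$ is local, cutoff functions extend this symmetry to all smooth $Z$ and $h'$, provided that $h$ has compact support in $\Omega$.

The first variation of $\mathcal L_\rho$ in the direction $h$ is thus

$$\int_0^1\Big(\mathcal G_\rho(\theta\hat X)[h]+\theta\,\partial_\lambda\mathcal G_\rho(\theta\hat X+\lambda h)[\hat X]\big|_{\lambda=0}\Big)d\theta=\int_0^1\partial_\theta\big(\theta\,\mathcal G_\rho(\theta\hat X)[h]\big)\,d\theta=\mathcal G_\rho(\hat X)[h].$$

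So $\mathcal L_\rho$ and $\mathcal J_\rho$ have the same increments under compactly supported perturbations. If $\mathcal J$ were correct on $\mathcal P$, then $\mathcal L$ would be too, contradicting Theorem 2.3. ∎

### A.6 Proofs for Section 3

**Proof of Proposition 3.1.** Conditioning on $I_s$ gives

$$\Delta_\rho(\lambda h)=\int_0^1\!\!\int_0^t\mathbb E\,|\beta_{s,t}(I_s)-b_s(I_s)|^2\,ds\,dt,$$

where $\beta$ is computed from $X+\lambda h$. This vanishes only if $X+\lambda h$ solves (1), which forces $\lambda h=0$. The function $f$ has the required regularity, and $d$ reverse passes recover all rows of $D\hat X$.

For forward mode, draw $Z\sim\gamma$ and, independently, $\tau>0$ with density $(1+\tau)^{-2}$. Put $\eta=Z/\tau$, and let $\mathbf e_i$ be the coordinate vectors. The $d$ passes in the directions $(\eta_i,0,\mathbf e_i+\eta_iu)$ return the columns of $A+r\eta^\top$, whose determinant is $(1+\eta\cdot w)\det A$.

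Output $4\tau(1+\tau)^2$ if this determinant is negative, and zero otherwise. The mean is

$$\mathbb E\int_0^{(-Z\cdot w)_+}4\tau\,d\tau=2\,\mathbb E(-Z\cdot w)_+^2=|w|^2. \qquad ∎$$

**Proof of Proposition 3.2.** Fix the sample and the seed. It suffices to find a flow map that gives the same two answers as the model. An off-diagonal call prescribes two space-time points on a trajectory. A diagonal call prescribes one point and the velocity there.

Suppose the two calls share a space-time point. A conflict would require two different positions, or two different velocities, at one time. Either can happen only if the calls have the same pair $(s,t)$. They then share their initial or their final point, so by injectivity they have the same input, and there is no conflict. One smooth curve $z_t$ therefore meets all the prescriptions, and we take $b_t(x)=\dot z_t$.

Suppose the calls share no point. Since $\mathbb R^d\setminus\{0\}$ is connected, we can choose smooth curves $z_t$ and $z_t+\xi_t$, with $\xi_t\ne0$ on $[0,1]$, that meet the prescriptions of the first and second call respectively. Both are trajectories of the affine field

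$$b_t(x)=\dot z_t+\dot\xi_t\,\frac{\xi_t\cdot(x-z_t)}{|\xi_t|^2}.$$

In both cases the penalty returns zero.

Finally, the maps $X_{s,t}^{-1}$ are uniformly Lipschitz, so $X_{s,t}+\lambda h_{s,t}$ is injective for small $\lambda$. This perturbation changes neither the penalty nor $\mathcal L_b$. ∎

**Proof of Proposition 3.3.** Substitute $a=c+An$, so that $n=\beta+A^{-1}a$. Then

$$\mathbb EY=\int(\partial_tc+\partial_tA\,n)\,\gamma(c+An)\,dn=\frac{\partial_tc+\partial_tA\,\beta}{\det A}=-\frac{A\,\partial_t\beta}{\det A}.$$

The last equality follows by differentiating $c+A\beta=0$ in $t$. Independence gives the formula for $\mathbb E[Y_1\cdot Y_2]$.

The averaged penalty is nonnegative and vanishes exactly when $\beta_{s,t}$ does not depend on $t$. At $t=s$ we have $A=I$ and $c=-\hat v_{s,s}$, so $\beta_{s,s}=\hat v_{s,s}$. The term $\mathcal L_b$ is minimal exactly when $\hat v_{s,s}=b_s$.

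Both terms are therefore minimal exactly when $\beta_{s,t}=b_s$ for all $s\le t$. This is equation (1), whose unique solution is the flow map. ∎
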